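# How Many Policies Does Factored DRO Need When Its Radii Are Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (Factored-DRO) for contextual bandits has one KL radius for context shift and another for reward shift. Neither is usually known at training time. We ask how many policies must be kept so that, for every pair of radii, one of them is within $\epsilon$ of the optimal robust value. For rewards and radii in $[0,1]$, the worst-case answer is $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. The upper bound holds for every context space, finite action set and policy class. The lower bound holds for 0/1 rewards and randomized policies, where joint DRO needs only one policy. An unknown context radius alone costs $\Theta(\epsilon^{-1/2})$ policies, and an unknown reward radius alone costs $\Theta(\epsilon^{-1})$ at any fixed positive context radius. These costs therefore do not multiply, although they do if the context ball is measured in total variation. Given a solver for the robust objective with its dual variable confined to an interval, we find a suitable set of policies in $O(\epsilon^{-1}\log^2(1/\epsilon))$ calls. Ordinary grid search needs $\Omega(\epsilon^{-2})$ grid points in the worst case.

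## 1 Introduction

A policy learned from logged data may be deployed on a different population, which may also respond differently to the same actions. Mu et al. [2022] proposed Factored-DRO to guard against these two changes separately. It uses a radius $\delta_x$ for the context distribution and a radius $\delta_c$ for each conditional reward distribution.

One motivation was a weakness of the joint formulation of Si et al. [2020]. With 0/1 rewards, joint DRO ranks policies in the same order at every radius, so tuning it changes nothing. Factored-DRO does respond to its radii, which means that they have to be chosen. Mu et al. sweep over them in their experiments, and caution that adding further radii may be hard on the designer.

We quantify this burden. An *$\epsilon$-portfolio* is a set of policies that contains an $\epsilon$-optimal policy for every choice of radii. Its minimum size measures how many materially different answers the method can give. It is also the number of candidates that a designer must retain until the size of the shift is known.

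Our main result determines the worst-case size up to a constant factor. The table places it among related cases. Rewards and radii lie in $[0,1]$ throughout.

| Objective | Unknown radii | Worst-case portfolio size |
|---|---|---|
| Joint | $\delta$ | $\Theta(\epsilon^{-1/2})$ |
| Factored | $\delta_x$ | $\Theta(\epsilon^{-1/2})$ |
| Factored, $\delta_x=0$ | $\delta_c$ | $\Theta(\epsilon^{-1/2})$ |
| Factored, fixed $\delta_x>0$ | $\delta_c$ | $\Theta(\epsilon^{-1})$ |
| **Factored** | $\delta_x,\delta_c$ | $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ |
| Factored, total variation context ball | $\delta_x,\delta_c$ | $\Theta(\epsilon^{-3/2})$ |
| Factored | $\delta_x$ and $k\ge2$ reward radii | $\Theta(\epsilon^{-k})$ |

Robustness to context shift makes the reward radius harder to cover, raising its cost from $\epsilon^{-1/2}$ to $\epsilon^{-1}$. Once that cost is paid, not knowing the context radius adds only a factor $\sqrt{\log(1/\epsilon)}$. With two or more reward radii, it adds only a constant factor. We also give an adaptive search whose number of solver calls is within logarithmic factors of the worst-case portfolio size.

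## 2 Related Work

**Robust contextual bandits.** Si et al. [2020] study joint KL shifts, and Wang et al. [2025] study shifts in the conditional rewards. Shen et al. [2024] and Luong et al. [2026] study factored transport balls. These works give statistical guarantees at specified radii. The degeneracy for binary rewards noted by Mu et al. [2022] parallels a result of Hu et al. [2018] for classification.

**Approximate solution paths.** For objectives that depend concavely on one parameter, Giesen et al. [2012] show that order $\epsilon^{-1/2}$ solutions are sufficient and can be necessary; see also Ndiaye et al. [2019]. The first three rows of our table are of this known type and are included for comparison. Blechschmidt et al. [2015] consider several parameters. For values that are convex and Lipschitz in $d$ parameters, the natural rate is $\epsilon^{-d/2}$, as in Dudley [1974].

The factored value is not convex in $\delta_c$, and its downward curvature is unbounded. Combining the one-parameter bound with a Lipschitz grid gives $O(\epsilon^{-3/2})$, which is the best bound we can extract from earlier work. Our lower bound shows that Dudley's two-parameter rate $O(\epsilon^{-1})$ is false here.

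**Portfolios of policies.** Kim et al. [2025] construct portfolios for the one-parameter family of $p$-mean welfare functions. Hau et al. [2023] discretize the entropic risk parameter, and Marthe et al. [2025] compute the policies that are optimal as it varies. Engelen et al. [2026] study portfolios for uncertain MDPs. We know of no previous tight bound for two nested radii.

**Techniques.** Our packing lemma adapts the idea of Arya et al. [2023] of pairing a region with its polar and applying Mahler's inequality. We also use the parametrization of monotone sets due to Minty [1962], and adaptive dyadic refinement in the style of Birman and Solomjak [1967].

## 3 Setting

An *instance* consists of a context distribution on a measurable space, a finite action set, conditional reward distributions on $[0,1]$, and a nonempty class $\Pi$ of possibly randomized policies. An empirical distribution with binned rewards is one example.

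For a bounded random variable $Z$ under a distribution $P$, let
$$\rho_\delta(Z)=\inf\{\mathbb E_{P'}[Z]: D_{kl}(P'\|P)\le\delta\}.$$
Let $Q_{x,a}(\delta_c)$ be $\rho_{\delta_c}$ of the reward of action $a$ in context $x$. The Factored-DRO value is
$$V_\pi(\delta_x,\delta_c)=\rho_{\delta_x}\big(Q_\pi(X;\delta_c)\big),\qquad Q_\pi(x;\delta_c)=\sum_a\pi(a|x)\,Q_{x,a}(\delta_c).$$
Write $V^*=\sup_{\pi\in\Pi}V_\pi$.

The joint value is $\rho_\delta(R)$, where $R$ is the reward obtained by running $\pi$. For 0/1 rewards it is a nondecreasing function of $\mathbb E_\pi[R]$. A maximizer of the mean reward is then optimal for every $\delta$.

**Definition 1 (Portfolio).** A finite set $\Pi_0\subseteq\Pi$ is an $\epsilon$-portfolio for a set of radii if $\max_{\pi\in\Pi_0}V_\pi\ge V^*-\epsilon$ at every point of that set.

Unless stated otherwise, the set of radii is $[0,1]^2$. The *worst-case size* is the supremum, over instances, of the size of the smallest $\epsilon$-portfolio. If the deployment environment lies within radii $(\delta_x,\delta_c)\in[0,1]^2$, some member of a portfolio earns at least $V^*(\delta_x,\delta_c)-\epsilon$ there.

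## 4 Portfolios for Factored DRO

### 4.1 How the Two Radii Interact

Consider two equally likely contexts and two actions. The first action pays 1 in the first context and 0 in the second. The second pays 0 in the first context and a fair 0/1 coin in the second. A policy plays the first action with probability $p$, regardless of context. Joint DRO is optimized by $p=1$ at every radius.

Let $b=b(\delta_c)$ be the robust value of a fair coin. It decreases continuously from $1/2$ to $0$ as $\delta_c$ goes from $0$ to $\log2$. At $\delta_x=\log 2$, the factored value is
$$\min\{p,(1-p)b\}.$$
This function has a concave corner in $\delta_c$. The optimal $p$ is $b/(1+b)$, and the loss from missing it is linear in the error. So even this example needs order $1/\epsilon$ policies.

### 4.2 Portfolio Size

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$, every instance has an $\epsilon$-portfolio of size at most $C\epsilon^{-1}\sqrt{\log(1/\epsilon)}$.*

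**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ such that, for every sufficiently small $\epsilon$, some instance has no $\epsilon$-portfolio smaller than $c_0\epsilon^{-1}\sqrt{\log(1/\epsilon)}$. The instance depends on $\epsilon$ and can be chosen in any of the following forms:*

*(a) four contexts, three actions, 0/1 rewards, and a convex policy class;*

*(b) finitely many contexts, 0/1 rewards, and the class of all randomized policies that ignore the context;*

*(c) four contexts, at most two reward values for each context-action pair, and the class of all deterministic policies that ignore the context.*

The proof of Theorem 1 rests on the two roles of the dual variable $\alpha$ of the context step. The slope of the value in $\delta_x$ is $-\alpha$. The downward curvature in the reward radius, after a change of coordinate, is $O(1+1/\alpha)$. A policy with a sharp corner in one radius is therefore nearly flat in the other.

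We group policies by the dyadic scale of $\alpha$. A scale below 1 that is active on an area $a$ of the square needs $O(\sqrt a/\epsilon)$ policies. There are $O(\log(1/\epsilon))$ relevant scales, and their areas have a bounded sum. Cauchy–Schwarz gives the stated rate. The lower bound arranges for all these scales to occupy comparable areas.

### 4.3 Other Uncertainty Sets

Mu et al. [2022] suggest letting the reward radius depend on the context and action. Suppose the context-action pairs are measurably partitioned into $k$ groups, each with its own radius in $[0,1]$.

**Theorem 3 (Several reward radii).** *Fix $k\ge1$.*

*(a) For any fixed $\delta_x\in(0,1]$, the worst-case size for the $k$ reward radii is $\Theta(\epsilon^{-k})$.*

*(b) If $k\ge2$, it remains $\Theta(\epsilon^{-k})$ when $\delta_x$ also ranges over $[0,1]$.*

*The constants depend on $k$, and in (a) also on $\delta_x$.*

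The original model, with $k=1$, is thus the only case in which an unknown context radius increases the order of the size. The next result supplies the remaining rows of the table.

**Proposition 1 (Comparisons).** *Let all unknown radii range over $[0,1]$.*

*(a) The worst-case size is $\Theta(\epsilon^{-1/2})$ for joint DRO, for unknown $\delta_x$ at any fixed $\delta_c$, and for unknown $\delta_c$ at $\delta_x=0$.*

*(b) If the context ball is a total variation ball and the reward balls remain KL balls, the worst-case size for both radii is $\Theta(\epsilon^{-3/2})$.*

## 5 Computing a Portfolio

Write $s=\delta_x$ and $t=\delta_c^{1/4}$, and from now on regard $Q_\pi$, $V_\pi$ and $V^*$ as functions of these coordinates. Define
$$H_\alpha(Z)=-\alpha\log\mathbb E[e^{-Z/\alpha}],\qquad F_{\pi,\alpha}(s,t)=H_\alpha\big(Q_\pi(X;t)\big)-\alpha s.$$
By duality, $V_\pi=\sup_{\alpha>0}F_{\pi,\alpha}$.

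An *interval solver* with tolerance $\eta$ takes a point $z=(s,t)$ and a number $\tau>0$. It returns $\pi\in\Pi$, $\alpha\in[\tau,2\tau]$ and the value $F_{\pi,\alpha}(z)$, which must be within $\eta$ of
$$U_\tau(z)=\sup_{\pi\in\Pi,\ \alpha\in[\tau,2\tau]}F_{\pi,\alpha}(z).$$
This is the optimization problem of Mu et al. with the search over the dual variable restricted to an interval. We assume that it can be solved globally. For a convex class $\Pi$ it is a concave program.

**Theorem 4 (Adaptive search and grid search).** *Let $0<\epsilon\le1/16$.*

*(a) Given an interval solver with tolerance at most $\epsilon/28$, Algorithm 1 returns an $\epsilon$-portfolio after $O(\epsilon^{-1}\log^2(1/\epsilon))$ calls.*

*(b) Suppose a fixed set of pairs of radii has the following property: for every instance with finite $\Pi$, choosing an optimal policy at each pair gives an $\epsilon$-portfolio. Then the set has $\Omega(\epsilon^{-2})$ elements.*

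Applying Theorem 1 to the output of Algorithm 1 shows that it contains a $2\epsilon$-portfolio of size $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. Part (b) concerns ordinary grid search, in which the dual variable is unrestricted.

## 6 Conclusion

With rewards and radii in $[0,1]$, covering both radii of Factored-DRO takes $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ policies in the worst case. This is only slightly more than covering the reward radius alone at a fixed positive context radius.

Our results concern a given distribution and do not address estimation error. The lower bound does not cover deterministic policies with 0/1 rewards. We also leave open the exact logarithmic factor in the number of solver calls.

## A Algorithm

For $\tau>0$, define
$$\sigma_\tau=\min\{1,\tau^{-2}\},\qquad \kappa_\tau=19\max\{1,1/\tau\}.$$

**Algorithm 1: Adaptive search over the radii**

```
Input: accuracy ε, interval solver
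1  η ← the power of two in (ε/28, ε/14];  Π₀ ← ∅
2  for τ = η, 2η, 4η, ..., 1/η do
3      Cut [0, σ_τ] × [0, 1] into strips of t-width min{1, τ}; queue them
4      while the queue is not empty do
5          Remove a rectangle; let ℓ be its t-width
6          Call the solver with τ at its center and its four corners
7          Γ̂ ← (sum of corner values) − 4·(center value) + κ_τ·ℓ²
8          if Γ̂ ≤ 5η then add the policy found at the center to Π₀
9          else halve both sides and queue the four sub-rectangles
10 return Π₀
```

## B Proofs

We write $|\cdot|$ for the Euclidean norm of a vector and for the area of a planar set. With $k$ reward radii, $t\in[0,1]^k$ is the vector of their fourth roots.

### B.1 Results From Prior Work

**Lemma 1 (KL duality; Hu and Hong [2013]).** *For bounded $Z$ and $\delta\ge0$,*
$$\rho_\delta(Z)=\sup_{\alpha>0}\{H_\alpha(Z)-\alpha\delta\}.$$

**Lemma 2 (Hoeffding [1963]).** *If $Z$ lies in an interval of length $\ell$, then*
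$$\mathbb E Z-\frac{\ell^2}{8\alpha}\le H_\alpha(Z)\le\mathbb EZ.$$

**Lemma 3 (Mahler [1939]).** *Let $K\subset\mathbb R^2$ be a convex polygon with $0$ in its interior, and let $K^\circ=\{e:e\cdot v\le1\text{ for all }v\in K\}$. Then $|K|\,|K^\circ|\ge27/4$.*

We also use the standard facts that $H_\alpha(Z)$ is nondecreasing in $\alpha$ and in $Z$, and commutes with adding a constant to $Z$.

### B.2 Dependence on the Radii

**Lemma 4 (Range of the dual variable).** *Let $Z\in[0,1]$, $\delta\in[0,1]$ and $0<\eta\le1/2$. Some $\alpha\in[\eta,1/\eta]$ with $\alpha^2\delta\le1$ satisfies $H_\alpha(Z)-\alpha\delta\ge\rho_\delta(Z)-\eta$.*

*Proof.* Let $f(\alpha)=H_\alpha(Z)-\alpha\delta$ and $\bar\alpha=\min\{1/\eta,\delta^{-1/2}\}\ge1$. For $\alpha<\eta$, monotonicity gives $f(\alpha)\le f(\eta)+\eta$.

For $\alpha>\bar\alpha$ we have $f(\alpha)\le\mathbb EZ-\bar\alpha\delta$. By Lemma 2, this is at most $f(\bar\alpha)+\eta/8$ if $\bar\alpha=1/\eta$, and at most $f(\bar\alpha/2)$ if $\bar\alpha=\delta^{-1/2}$. Hence a maximizer of $f$ on $[\eta,\bar\alpha]$ has the required properties. □

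**Lemma 5 (One DRO step).** *For $Z\in[0,1]$, the function $q(t)=\rho_{t^4}(Z)$ is 4-Lipschitz on $[0,1]$. For each $t_0\in[0,1]$, its right derivative $g$ at $t_0$ lies in $[-4,0]$, and*
$$q(t)\ge q(t_0)+g(t-t_0)-11(t-t_0)^2\qquad(0\le t\le1).\tag{1}$$

*Proof.* By Lemma 1, $\phi(\delta)=\rho_\delta(Z)$ is convex and nonincreasing. Taking $\alpha=\delta^{-1/2}/2$ in Lemma 2 gives $\phi(0)-\phi(\delta)\le\sqrt\delta$. In particular, $g=0$ at $t_0=0$.

For $t_0>0$, let $-\beta$ be the right derivative of $\phi$ at $t_0^4$. Convexity gives $\beta t_0^4\le\phi(0)-\phi(t_0^4)\le t_0^2$. So $0\le\beta\le t_0^{-2}$ and $g=-4\beta t_0^3\in[-4,0]$, which proves the Lipschitz bound.

For $t_0>0$, convexity also gives
$$q(t)\ge q(t_0)-\beta(t^4-t_0^4)=q(t_0)+g(t-t_0)-\beta(t^2+2tt_0+3t_0^2)(t-t_0)^2.$$
This proves (1) for $t\le2t_0$. For $t>2t_0\ge0$, use $q(t)\ge q(0)-t^2\ge q(t_0)-4(t-t_0)^2$ and $g(t-t_0)\le0$. □

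**Lemma 6 (Two DRO steps).** *The function $F_{\pi,\alpha}$ is 4-Lipschitz in $t\in[0,1]^k$. If $\alpha\ge\tau$, then for each $(s_0,t_0)$ there is $g\in[-4,0]^k$ such that, for all $(s,t)$,*
$$F_{\pi,\alpha}(s,t)\ge F_{\pi,\alpha}(s_0,t_0)-\alpha(s-s_0)+g\cdot(t-t_0)-\kappa_\tau|t-t_0|^2.\tag{2}$$

*Proof.* Apply Lemma 5 to each context-action pair and average over $\pi(\cdot|x)$. This shows that $Q_\pi(x;t)$ is 4-Lipschitz in $t$, and hence so is $F_{\pi,\alpha}$. It also gives
$$Q_\pi(x;t)\ge Q_\pi(x;t_0)+G(x)\cdot(t-t_0)-11|t-t_0|^2,$$
where $G$ is measurable, has nonpositive coordinates, and satisfies $\|G(x)\|_1\le4$.

Put $Z=Q_\pi(X;t_0)$ and $Y=G(X)\cdot(t-t_0)$. Let $W$ be the context distribution reweighted in proportion to $e^{-Z/\alpha}$. The variable $Y$ lies in an interval of length $8|t-t_0|$, so Lemma 2 under $W$ gives
$$H_\alpha(Z+Y)=H_\alpha(Z)-\alpha\log\mathbb E_W[e^{-Y/\alpha}]\ge H_\alpha(Z)+\mathbb E_WY-\frac8\alpha|t-t_0|^2.$$
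Take $g=\mathbb E_WG(X)$ and note that $11+8/\alpha\le\kappa_\tau$. □

### B.3 A Packing Lemma

The next lemma bounds a number of approximate tangent planes using the area around their points of contact. That region need not be convex.

**Lemma 7 (Packing).** *Let $z_i,p_i\in\mathbb R^2$ and $\theta_i\in\mathbb R$ for $1\le i\le n$. Put*
$$B_{il}=\theta_l-\theta_i-p_i\cdot(z_l-z_i),\qquad D_{il}=B_{il}+B_{li}=(p_l-p_i)\cdot(z_l-z_i).$$
*Suppose that $B_{il}\ge-1$ and $D_{il}\ge\max\{1,|z_l-z_i|\}$ for all $i\ne l$. Let $E=[-1,1]^2$, $\mathcal S=\bigcup_i(z_i+E)$ and $\mathcal G=\operatorname{conv}\{p_i\}+E$. Then $n\le8\sqrt{|\mathcal S|\,|\mathcal G|}$.*

*Proof.* Define the polygons
$$K_i=\{v\in E: v\cdot(p_l-p_i)\le D_{il}/2\text{ for all }l\ne i\}.$$
The sets $z_i+K_i$ lie in $\mathcal S$ and have disjoint interiors. Indeed, at a common interior point of sets $i$ and $l$, adding the two strict inequalities would give $D_{il}<D_{il}$.

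The polar $K_i^\circ$ is the convex hull of the unit $\ell_1$ ball and the points $2(p_j-p_i)/D_{ij}$ for $j\ne i$. We claim that
$$e\cdot(z_l-z_i)\le10D_{il}\qquad\text{for }e\in K_i^\circ,\ l\ne i.\tag{3}$$
On the $\ell_1$ ball this follows from $|z_l-z_i|\le D_{il}$. For the other generators it follows from
$$(p_j-p_i)\cdot(z_l-z_i)=B_{ji}+B_{il}-B_{jl}\le D_{ij}+D_{il}+3\le5D_{ij}D_{il}.$$

By (3), each $p\in p_i+K_i^\circ/20$ satisfies $(p-p_i)\cdot(z_l-z_i)\le D_{il}/2$. As before, the sets $p_i+K_i^\circ/20$ therefore have disjoint interiors. They lie in the convex set $\mathcal G$, because their generators do. Lemma 3 and Cauchy–Schwarz now give
$$\frac n{20}\sqrt{27/4}\le\sum_i\sqrt{|K_i|\,|K_i^\circ/20|}\le\sqrt{|\mathcal S|\,|\mathcal G|}.\qquad\square$$

### B.4 Proof of Theorem 1

We construct a portfolio greedily and bound its size by $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. Steps 1 and 2 are written for any number $k$ of reward radii, for later use.

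**Step 1: Greedy selection.** Let $\eta$ be the power of two in $(\epsilon/6,\epsilon/3]$. As long as the policies chosen so far are not an $\epsilon$-portfolio, pick a point $z_i=(s_i,t_i)$ at which all of them have value below $V^*(z_i)-\epsilon$. Add a policy $\pi_i$ that is $\eta/2$-optimal at $z_i$.

By Lemma 4, there is $\alpha_i\in[\eta/2,2/\eta]$ with $\alpha_i^2s_i\le1$ such that $F_i=F_{\pi_i,\alpha_i}$ satisfies
$$v_i:=F_i(z_i)\ge V^*(z_i)-\eta.$$
Since $F_i\le V_{\pi_i}\le V^*$, we have
$$v_l-F_i(z_l)\ge-\eta\quad\text{for all }i,l,\qquad v_l-F_i(z_l)\ge2\eta\quad\text{for }i<l.\tag{4}$$
It suffices to bound the length of every finite sequence produced in this way.

**Step 2: One scale of the dual variable.** For a power of two $\tau\in[\eta/2,2/\eta]$, let $I_\tau=\{i:\tau\le\alpha_i<2\tau\}$ and $n_\tau=|I_\tau|$. For $i\in I_\tau$ we have $s_i\le\sigma_\tau$. Set
$$\mu=\tau/\sigma_\tau,\qquad h_\tau=\sqrt{\eta/\mu},\qquad w_\tau=\sqrt{\eta/\kappa_\tau}.$$
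Let $g_i$ be given by Lemma 6 at $z_i$, and define
$$\theta_i=v_i+\mu s_i^2+2\kappa_\tau|t_i|^2,\qquad p_i=(-\alpha_i+2\mu s_i,\ g_i+4\kappa_\tau t_i).$$
For $i,l\in I_\tau$, inequality (2) gives
$$\theta_l-\theta_i-p_i\cdot(z_l-z_i)\ge v_l-F_i(z_l)+\mu(s_l-s_i)^2+\kappa_\tau|t_l-t_i|^2.$$

Now rescale. Put $\tilde z_i=(s_i/h_\tau,\,t_i/w_\tau)$ and $\tilde\theta_i=\theta_i/\eta$. Obtain $\tilde p_i$ by multiplying the first coordinate of $p_i$ by $h_\tau/\eta$ and the others by $w_\tau/\eta$. By (4), the quantities of Lemma 7 for the rescaled data satisfy
$$\tilde B_{il}\ge-1,\qquad\tilde D_{il}\ge1+2|\tilde z_l-\tilde z_i|^2\qquad(i\ne l).\tag{5}$$

The first coordinate of $p_i$ lies in $[-2\tau,2\tau]$ and the others lie in $[-4,4\kappa_\tau]$. So the points $\tilde z_i$ and $\tilde p_i$ lie in a box with first side $O(\sigma_\tau/h_\tau)$ and other sides $O(1/w_\tau)$. Here
$$\frac{\sigma_\tau}{h_\tau}=\sqrt{\frac{\min\{\tau,1/\tau\}}{\eta}}\ge\frac1{\sqrt2},\qquad \frac1{w_\tau}=\sqrt{\frac{19\max\{1,1/\tau\}}\eta}\ge1.\tag{6}$$

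**Step 3: Counting within a scale.** Now take $k=1$, and let
$$S_\tau=\bigcup_{i\in I_\tau}\big(z_i+[-h_\tau,h_\tau]\times[-w_\tau,w_\tau]\big).$$
By (5), Lemma 7 applies, with $|\mathcal S|=|S_\tau|/(h_\tau w_\tau)$ and $|\mathcal G|=O(\sigma_\tau/(h_\tau w_\tau))$. Therefore
$$n_\tau=O\!\left(\frac{\sqrt{\sigma_\tau|S_\tau|}}{h_\tau w_\tau}\right).$$
For $\tau\ge1$, we have $|S_\tau|=O(\sigma_\tau)$, so (6) gives $n_\tau=O(\tau^{-1/2}/\eta)$. These scales contribute $O(1/\eta)$ in total.

For $\tau<1$, we have $\sigma_\tau=1$, $h_\tau=\sqrt{\eta/\tau}$ and $w_\tau=\sqrt{\eta\tau/19}$. Hence
$$n_\tau=O\big(\sqrt{|S_\tau|}/\eta\big).\tag{7}$$

**Step 4: The areas have a bounded sum.** Fix $t\in\mathbb R$ and consider only scales $\tau<1$. Call $i\in I_\tau$ *active* if $|t_i-t|\le w_\tau$. Suppose that $i\in I_\tau$ and $l\in I_{\tau'}$ are active, with $\tau'\le\tau/4$. Then $|t_i-t_l|\le2w_\tau$. The Lipschitz bound of Lemma 6, together with (4), gives
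$$v_l+\eta\ge v_i-\alpha_i(s_l-s_i)-8w_\tau,\qquad v_i+\eta\ge v_l-\alpha_l(s_i-s_l)-8w_\tau.$$
Add these inequalities and use $\alpha_i-\alpha_l\ge\tau/2$ and $h_\tau\le\sqrt2$ to obtain
$$s_i-s_l\le\frac{4\eta+32w_\tau}{\tau}\le14h_\tau.\tag{8}$$

For each scale with an active index, let $s_\tau^-$ and $s_\tau^+$ be the smallest and largest active $s_i$. By (8), the possibly empty intervals $(s_\tau^-,\,s_\tau^+-14h_\tau)\subseteq[0,1]$ are disjoint among scales for which $\log_2\tau$ has the same parity. Their lengths thus sum to at most 2.

The slice of $S_\tau$ at $t$ has length at most that of the corresponding interval plus $16h_\tau$. Since $\sum_{\tau<1}h_\tau\le5$, the slices have total length at most 82. They are empty unless $t\in[-1,2]$, so $\sum_{\tau<1}|S_\tau|\le246$.

There are $O(\log(1/\eta))$ scales below 1. By (7) and Cauchy–Schwarz,
$$\sum_{\tau<1}n_\tau=O\big(\eta^{-1}\sqrt{\log(1/\eta)}\big).$$
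The greedy procedure therefore stops within the claimed number of steps. □

### B.5 Proof of Theorem 2

We find $\Omega(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ pairs of radii such that no policy is near-optimal at two of them.

Let $\psi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. This is the KL divergence of a sign with mean $\pm u$ from a uniform sign. For $0\le u<1$, we have $\psi'(u)\ge u$ and $\psi(u)\le u^2$. The robust value of a fair coin at radius $\psi(u)$ is $b=(1-u)/2$.

**The instance.** The context $\xi=(\xi_1,\xi_2)$ is uniform on $\{\pm1\}^2$. The three actions pay 0, pay 1, and pay a fair 0/1 coin. For $m,d,c\in[0,1/2]$, let $\pi_{m,d,c}$ play

- the coin with probability $(1+\xi_2)/8$;
- the action paying 1 with probability $\frac12+(m+d\xi_1-c\xi_2)/8$;
- the action paying 0 otherwise.

These are valid probabilities. With $b=b(\delta_c)$,
$$Q_{\pi_{m,d,c}}(\xi)=\tfrac12+\tfrac18\big[b+m+d\xi_1+(b-c)\xi_2\big].\tag{9}$$

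Let $L=\log(1/\epsilon)\ge1$ and define
$$M(d)=\frac d4+\frac d{4L}\Big(1+\log\frac1{2d}\Big),\qquad M(0)=0.$$
This function is concave and takes values in $[0,1/4]$ on $[0,1/2]$. The class $\Pi=\{\pi_{m,d,c}:m\le M(d)\}$ is therefore convex.

**Targets.** A *target* is a pair $(y,b)$ with $y\in[e^{-L}/2,1/2]$ and $b\in[0,1/2]$. Set
$$u=M'(y)=\frac14+\frac1{4L}\log\frac1{2y}\in\Big[\frac14,\frac12\Big].$$
The radii of the target are $\delta_x=\psi(u)$ and the $\delta_c\in[0,\log2]$ with $b(\delta_c)=b$.

Its *reference policy* is $\pi_{M(y),y,b}$. For this policy, (9) depends only on $\xi_1$. Any admissible context shift has $\mathbb E\xi_1\ge-u$, and equality is attainable. The reference value is thus
$$V_{\rm ref}=\tfrac12+\tfrac18[b+M(y)-uy].$$

Now take any $\pi_{m,d,c}\in\Pi$ and any $v\in[0,1/8]$. Make $\xi_1$ and $\xi_2$ independent, with means $-(u-8v^2)$ and $-v\operatorname{sign}(b-c)$. This shift is admissible, because $u-8v^2\ge1/8$ implies
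$$\psi(u)-\psi(u-8v^2)\ge v^2\ge\psi(v).$$
Moreover,
$$M(y)+u(d-y)-M(d)=\frac{d\log(d/y)-d+y}{4L}\ge\frac{(\sqrt d-\sqrt y)^2}{4L}.$$
Evaluating (9) under the shift gives
$$8\big(V_{\rm ref}-V_{\pi_{m,d,c}}\big)\ge\frac{(\sqrt d-\sqrt y)^2}{4L}+v|b-c|-8dv^2.\tag{10}$$

Say that a policy *serves* the target if its value there is at least $V_{\rm ref}-2\epsilon$. Put $r=16\epsilon$ and $\lambda=2\sqrt{Lr}$, and suppose $y\ge\lambda^2$. For a policy that serves the target, (10) with $v=0$ gives $|\sqrt d-\sqrt y|\le\lambda$, and hence $d\le4y$. Taking $v=\frac18\sqrt{r/y}$ then bounds $|b-c|$. Together,
$$|\sqrt d-\sqrt y|\le\lambda,\qquad|b-c|\le12\sqrt{ry}.\tag{11}$$

**Part (a).** Let $y_j=(3j\lambda)^2$ for $1\le j\le J=\lfloor1/(5\lambda)\rfloor$. These values lie in $[e^{-L}/2,1/2]$ and are at least $\lambda^2$. Pair $y_j$ with every multiple $b$ of $25\sqrt{ry_j}$ in $[0,1/2]$. By (11), no policy serves two of these targets. Their number is at least
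$$\sum_{j=1}^J\frac1{50\sqrt{ry_j}}=\sum_{j=1}^J\frac1{300\,j\,r\sqrt L}\ge\frac{\log J}{4800\,\epsilon\sqrt L}.$$
For small $\epsilon$ we have $\log J\ge L/3$. An $\epsilon$-portfolio must serve every target, which proves (a).

**Part (b).** For each of these finitely many targets, choose a policy in $\Pi$ with rational parameters whose value there is at least $V_{\rm ref}-\epsilon$. This is possible by continuity. Let $n$ be a common denominator of all their action probabilities.

The new context $(\xi,\omega)$ is uniform on $\{\pm1\}^2\times\mathbb Z_n$. For each chosen $\pi$ and each $\xi$, fix a list $(a^\pi_\xi(\omega))_{\omega\in\mathbb Z_n}$ of the three old actions, with frequencies $\pi(\cdot|\xi)$. The new actions are the pairs $(\pi,j)$ with $j\in\mathbb Z_n$. In context $(\xi,\omega)$, action $(\pi,j)$ has the reward distribution of $a^\pi_\xi(\omega+j)$.

Mixing uniformly over $j$ reproduces $Q_\pi(\xi)$, and hence $V_\pi$. So the new optimal value is at least $V_{\rm ref}-\epsilon$ at each target.

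Conversely, let $\nu$ be any mixture of new actions. Averaging $Q_\nu$ over $\omega$ gives $Q_{\bar\pi}$, where $\bar\pi\in\Pi$ is the corresponding mixture of the chosen policies. Restricting to shifts that leave $\omega$ uniform and independent of $\xi$ shows that $V_\nu\le V_{\bar\pi}$. An $\epsilon$-portfolio for the new instance therefore yields at most as many policies in $\Pi$ that together serve every target.

**Part (c).** Create one action for each reference policy $\pi$. In context $\xi$, its reward is
$$\pi(\text{pay }1|\xi)+\pi(\text{coin}|\xi)\cdot\mathrm{Bernoulli}(1/2).$$
Since $\rho_\delta$ commutes with nondecreasing affine maps, this action has robust reward $Q_\pi(\xi)$. The count from (a) applies. □

### B.6 Proof of Theorem 3

**Upper bounds.** Every $V_\pi$ is 4-Lipschitz in $t$, and so is $V^*$. Near-optimal policies on a grid of mesh $\Theta_k(\epsilon)$ in $[0,1]^k$ give the bound in (a).

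For (b), use Steps 1 and 2 of Section B.4. By (5),
$$|(\tilde z_l+\tilde p_l)-(\tilde z_i+\tilde p_i)|^2\ge4\tilde D_{il}\ge4.$$
The points $\tilde z_i+\tilde p_i$ are thus 2-separated, and a volume bound gives $n_\tau=O_k\big((\sigma_\tau/h_\tau)w_\tau^{-k}\big)$. By (6), this is

- $O_k(\eta^{-(k+1)/2}\tau^{-(k-1)/2})$ for $\tau<1$;
- $O_k(\eta^{-(k+1)/2}\tau^{-1/2})$ for $\tau\ge1$.

For $k\ge2$, summing over powers of two $\tau\ge\eta/2$ gives $O_k(\eta^{-k})$.

**Lower bounds.** It suffices to treat a fixed $\delta_x>0$. Let the context $(j,\xi)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. There are two actions paying 0 and 1, and $k$ fair coins. Coin $i$ belongs to group $i$ and has robust value $b_i$.

For $c\in[0,1/2]^k$, let $\pi_c$ play coin $i$ with probability $(1+\xi\mathbb 1\{i=j\})/(8k)$. It plays the action paying 1 with probability $\frac12-c_j\xi/(8k)$, and the action paying 0 otherwise. Then
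$$Q_{\pi_c}(j,\xi)=\frac12+\frac1{8k}\Big[\sum_ib_i+(b_j-c_j)\xi\Big].$$
This is constant when $c=b$.

Choose $u\in(0,1]$ with $\psi(u)\le\delta_x$. Keep $j$ uniform and give $\xi$ the conditional mean $-u\operatorname{sign}(b_j-c_j)$. This admissible shift shows that
$$V_{\pi_b}-V_{\pi_c}\ge\frac{u}{8k^2}\|b-c\|_1.$$
Each policy is therefore $\epsilon$-optimal on a volume $O(\epsilon^k)$ of the vectors $b\in[0,1/2]^k$. All these vectors arise from radii in $[0,1]^k$, so $\Omega(\epsilon^{-k})$ policies are needed. □

### B.7 Proof of Proposition 1

**Part (a).** In each case, the value of every policy satisfies (1), where $t$ is the fourth root of the unknown radius. For unknown $\delta_c$ at $\delta_x=0$, this follows by averaging (1) over contexts and actions.

Run the greedy selection of Section B.4 with $F_i=V_{\pi_i}$. Then (1) and (4) give
$$(g_l-g_i)(t_l-t_i)+22(t_l-t_i)^2\ge\eta\qquad(i\ne l).$$
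Using $(x+y)^2\ge4xy$, the numbers $g_i+23t_i\in[-4,23]$ are $2\sqrt\eta$-separated. There are at most $O(\eta^{-1/2})$ of them.

For the lower bound, let $\xi$ be a uniform sign, and let action $d\in[0,1/2]$ pay $\frac12+\frac18(d-d^2+d\xi)$. At radius $\psi(u)$, its robust value is $\frac12+\frac18(d-d^2-ud)$. Its loss relative to action $(1-u)/2$ is $\frac18(d-\frac{1-u}2)^2$.

Take a grid of actions with spacing $6\sqrt\epsilon$, and use deterministic policies that ignore the context. A portfolio must contain every action in the grid. Treating $\xi$ as the context covers the joint and $\delta_x$ cases. Treating it as reward noise in a single context covers the $\delta_c$ case.

**Part (b).** The value is still 4-Lipschitz in $t$. It is convex and nonincreasing in $\delta_x$, with slopes in $[-1,0]$. At each fixed $t$, the argument from (a) therefore gives an $\epsilon/2$-portfolio of size $O(\epsilon^{-1/2})$. Taking the union over $O(1/\epsilon)$ equally spaced values of $t$ proves the upper bound.

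For the lower bound, use the policies in (9) with the constraint $m\le d-d^2$. Let $\delta_x=u/2$ with $u\in[1/4,1/2]$. The worst shift moves mass $\delta_x$ from a best context to a worst one, so
$$V_{\pi_{m,d,c}}=\tfrac12+\tfrac18\big[b+m-u(d+|b-c|)\big].$$
The loss relative to the optimum is at least $\frac18\big[(d-\frac{1-u}2)^2+\frac14|b-c|\big]$. Each policy is thus $\epsilon$-optimal on an area $O(\epsilon^{3/2})$ of the pairs $(u,b)\in[1/4,1/2]\times[0,1/2]$. □

### B.8 Proof of Theorem 4

**Part (a): Correctness.** Fix $\tau$ and a strip whose smallest $t$-coordinate is $t_*$. By (2), each function $F_{\pi,\alpha}+\kappa_\tau(t-t_*)^2$ with $\alpha\in[\tau,2\tau]$ has a supporting affine function at every point. Their supremum
$$f=U_\tau+\kappa_\tau(t-t_*)^2$$
is therefore convex.

For a rectangle with center $z_0$, put $\Gamma=\sum_{\text{corners}}f-4f(z_0)$. The solver's guarantee gives $|\hat\Gamma-\Gamma|\le4\eta$.

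Suppose the rectangle is accepted, so that $\Gamma\le9\eta$. Let $(\pi,\alpha)$ be the solver's output at $z_0$. Let $\varphi$ be an affine function supporting $F_{\pi,\alpha}+\kappa_\tau(t-t_*)^2$ at $z_0$. The function $f-\varphi$ is convex and nonnegative, and it is at most $\eta$ at $z_0$. Its values at the four corners sum to at most $\Gamma+4\eta\le13\eta$. Hence $f-\varphi\le13\eta$ throughout the rectangle, and there
$$V_\pi\ge F_{\pi,\alpha}\ge U_\tau-13\eta.$$

By Lemma 4, for any policy $\pi'$ and point $z=(s,t)$, some scale $\tau$ used by the algorithm has $s\le\sigma_\tau$ and $V_{\pi'}(z)\le U_\tau(z)+\eta$. On termination, the output is therefore within $14\eta\le\epsilon$ of $V^*$ everywhere.

**Part (a): Number of calls.** Let $\Lambda=\min\{1,\tau\}$ and rescale a strip to the unit square. Then $f$ is $2\Lambda$-Lipschitz in the first coordinate and $42\Lambda$-Lipschitz in the second.

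Consider all $4^r$ dyadic squares at depth $r$. For each square, $\Gamma$ is the sum of two nonnegative second differences, one along each diagonal. These diagonals lie on at most $4\cdot2^r$ lines. Along each line, the successive increments of $f$ are nondecreasing and have size $O(\Lambda2^{-r})$. The second differences on that line therefore sum to $O(\Lambda2^{-r})$. So the sum of $\Gamma$ over all squares at depth $r$ is $O(\Lambda)$.

A square is split only if $\Gamma>\eta$. There are thus $O(\Lambda/\eta)$ splits at each depth. Since each individual square has $\Gamma=O(\Lambda2^{-r})$, splitting stops by depth $O(\log(1/\eta))$.

As $\Lambda\ge\eta$, one strip uses $O((\Lambda/\eta)\log(1/\eta))$ calls. There are $1/\Lambda$ strips per scale and $O(\log(1/\eta))$ scales, which gives the stated bound.

**Part (b).** Let the context $\xi$ be a uniform sign, and let $B$ be a fair 0/1 coin. Action $(m,d,e)$ pays $\frac12+\frac18(m+d\xi+eB)$, where $d,e\in[0,1]$ and $|m|\le2$. Its factored value is
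$$\tfrac12+\tfrac18(m-du+eb).$$
Here $b=b(\delta_c)$, and $u\in[0,1]$ solves $\psi(u)=\min\{\delta_x,\log2\}$.

Fix $(u_0,b_0)\in[0,1]\times[0,1/2]$. Let $\Pi$ consist of five constant actions:

- four actions with $(d,e)\in\{0,1\}^2$ and $m=du_0-eb_0$;
- a fifth with $d=e=1/2$ and $m=(u_0-b_0)/2+16\epsilon$.

The value of the fifth action, minus the best value of the other four, is
$$2\epsilon-\tfrac1{16}\big(|u-u_0|+|b-b_0|\big).$$
Every $\epsilon$-portfolio must therefore contain the fifth action, which is optimal only within $\ell_1$ distance $32\epsilon$ of $(u_0,b_0)$. Since $(u_0,b_0)$ is arbitrary, the fixed set of radii must map onto a $32\epsilon$-net of $[0,1]\times[0,1/2]$. Such a net has $\Omega(\epsilon^{-2})$ points. □
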